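\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Eb}{\overline{\mathbb E}}
\newcommand{\cN}{\mathcal N}
\newcommand{\cG}{\mathcal G}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\dv}{\operatorname{div}}

\title{A Frozen Spectrum Acts Only Through Its Edges:\\ Ambient Convergence of Pion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Pion optimizer keeps every singular value of a weight matrix at its initial value. It is known to approach stationarity on the isospectral manifold, which leaves the ambient gradient uncontrolled. We prove that at large width $d$ the $d$ frozen singular values act only as bounds on the extreme ones. For deep smooth networks in the $\mu$P scaling, including GELU Transformers, Pion started from Gaussian weights converges to a point that meets the ambient optimality conditions for these bounds up to $d^{-1/6+o(1)}$, whatever the number of samples. The exponent is optimal for the underlying inequality. With stochastic gradients and small random rotations, any fixed accuracy is reached in a training time independent of the width. For an arbitrary spectrum we prove a second inequality, sharp up to constants. It shows that every local minimum of a convex loss with bounded Hessian trace is within $O(1/d)$ of the best matrix in a spectral-norm ball of comparable radius.
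\end{abstract}

\section{Introduction}

Pion~\cite{pion} and its predecessor POET~\cite{poet} train a language model by rotating each weight matrix from both sides. This fixes the spectral norm, as the maximal update parametrization ($\mu$P) asks~\cite{yang}. It also fixes $d-1$ other singular values, which were drawn at random and have nothing to do with the task. The reported results are nevertheless competitive with AdamW and Muon.

The existing theory does not say why the extra constraints do so little harm. Shi et al.\ prove stationarity on the isospectral manifold and point out that the ambient gradient can stay nonzero \cite[Theorem 2.2 and Remark 2.3]{pion}. First-order conditions cannot give more: any matrix that is diagonal in the singular bases of $W$ can be the gradient at a stationary point. We determine how large this leftover gradient can be at the points that Pion reaches.

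\begin{itemize}
\item \textbf{Only the edges matter.} At a second-order stationary point, the part of the gradient that does not push against an edge of the spectrum is controlled by the largest spectral gap times the Frobenius norm of the Hessian (Theorem~\ref{thm:edge}). For Gaussian spectra the gap is $d^{-2/3+o(1)}$, and for $\mu$P networks the Hessian norm is $O(d^{1/2})$. This gives an ambient guarantee for the basic Pion update (Theorem~\ref{thm:main}).
\item \textbf{Global optimality for convex losses.} A second inequality needs no assumption on the spectrum or on the rank of the data. It depends only on the tail of the Hessian spectrum (Theorem~\ref{thm:any}).
\item \textbf{Width-independent time.} Stochastic Pion with rotation noise reaches ambient accuracy $\epsilon$ in training time $\mathrm{poly}(1/\epsilon)$ (Theorem~\ref{thm:time}).
\end{itemize}

The mechanism is an exchange between neighbors. Pion cannot raise the singular value attached to a useful direction, but it can rotate that direction onto a slightly larger singular value. If the two values differ by $\delta$, the gain is of order $\delta$ and the curvature of the loss costs only order $\delta^2$. Such exchanges can stall only at an edge or a large gap.

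\section{Pion in the Ambient Space}

\subsection{Background and Preliminaries}

Let $W\in\R^{d\times d'}$ with $2\le d\le d'$, transposing if needed, and let $\sigma_1\ge\dots\ge\sigma_d$ be its singular values. Those of any other matrix $Y$ are written $s_i(Y)$. The spectral, Frobenius and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$. For a $C^2$ loss $f$ with $G=\nabla f(W)$, the Pion update is
\begin{equation}\label{eq:pion}
W\leftarrow e^{-\eta(GW^\top-WG^\top)}\;W\;e^{-\eta(W^\top G-G^\top W)}.
\end{equation}
We call $W$ \emph{second-order stationary} if, for all skew-symmetric $A$ and $B$, the function $t\mapsto f(e^{tA}We^{-tB})$ has zero first derivative and nonnegative second derivative at $0$. Every local minimum on the isospectral manifold qualifies. We view $\nabla^2f(W)$ as a symmetric operator on $\R^{d\times d'}$ and write $\mu_1\ge\mu_2\ge\cdots$ for the positive parts of its eigenvalues.

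\textbf{Ambient stationarity.} Take a thin singular value decomposition $W=U\operatorname{diag}(\sigma)V^\top$. The \emph{edge cone} $\cN_\kappa(W)$ consists of the matrices $U(P-Q)V^\top$ with $P,Q\succeq0$, where $P$ is supported on the indices with $\sigma_i\ge\sigma_1-\kappa$ and $Q$ on those with $\sigma_i\le\sigma_d+\kappa$. \emph{For square $W$ we require $Q=0$.}

For square $W$, the relation $-G\in\cN_0(W)$ is the Karush--Kuhn--Tucker (KKT) condition for minimizing $f$ over the ball $\|Y\|_2\le\sigma_1$. For rectangular $W$ of full rank, it is the KKT condition for the two bounds $\sigma_d\le s_d(Y)$ and $s_1(Y)\le\sigma_1$. A positive $\kappa$ is a tolerance in complementary slackness. For the ball we also use the Frank--Wolfe gap
\begin{equation}\label{eq:gap}
\gap(W)=\max_{\|Y\|_2\le\sigma_1}\ip{G}{W-Y}=\sigma_1\|G\|_*+\ip GW .
\end{equation}
The \emph{mesh} of the spectrum is $\Delta=\max_i(\sigma_i-\sigma_{i+1})$. For square $W$ this maximum includes $i=d$, with $\sigma_{d+1}=0$.

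\subsection{Spectra Without Large Gaps}

The first result converts second-order stationarity on the manifold into first-order stationarity in the ambient space. It is proved in Appendix~\ref{app:geo}, as are the next two results.

\begin{theorem}[Reduction to the edges]\label{thm:edge}
Let $W$ be second-order stationary and let $1\le k\le d/2$ be an integer. Put
\[
\kappa=k\Delta,\qquad \rho=\frac{\|G\|_*}{k}+2\Delta\sqrt{1+\ln k}\;\|\nabla^2f(W)\|_F .
\]
Then $\|G+N\|_2\le\rho$ for some $N\in\cN_\kappa(W)$. If $W$ is square, then also
\begin{equation}\label{eq:gapbound}
\gap(W)\le\kappa\|G\|_*+2\sigma_1\sum_i\min\{\rho,s_i(G)\}.
\end{equation}
\end{theorem}

The product of mesh and Hessian norm cannot be improved.

\begin{proposition}[Sharpness]\label{prop:lower}
In each case below there are a convex quadratic $f$ and a square second-order stationary point $W$ with $\|G\|_*\le1$ such that the stated lower bound holds for all $\kappa$ and all $N\in\cN_\kappa(W)$.
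\begin{enumerate}
\item For each $\Delta\in[1/d,d^{-1/2}]$, some spectrum of mesh $\Delta$ gives $\|\nabla^2f\|_F\le2/\Delta$ and $\|G+N\|_2\ge1$.
\item For each $\epsilon>0$, with probability tending to one, the spectrum of a square matrix with independent $N(0,1/d)$ entries gives $\|\nabla^2f\|_F\le\sqrt d$ and $\|G+N\|_2\ge d^{-1/6-\epsilon}$.
\end{enumerate}
\end{proposition}

\subsection{Arbitrary Spectra and Global Optimality}

Orthogonal matrices and matrices with outlying singular values have a large mesh. To cover them, we compare $W$ with a slightly smaller convex set. Put $\sigma_i=0$ for $i>d$ and define
\[
\mathcal K_q=\Big\{Y:\ \sum_{i\le p}s_i(Y)\le\sum_{i\le p}\sigma_{i+q}\ \text{ for }p=1,\dots,d\Big\}.
\]
This is the convex hull of the isospectral manifold after the top $q$ singular values are deleted. It contains the spectral-norm ball of radius $\frac1d\sum_{i>q}\sigma_i$.

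\begin{theorem}[Any spectrum]\label{thm:any}
Let $W$ be second-order stationary and let $1\le k\le d/10$ be an integer. Then
\[
\max_{Y\in\mathcal K_{8k}}\ip G{W-Y}\le\frac{6\sigma_1^2}{k}\sum_{t>k}\mu_t .
\]
If $f$ is convex, the right side also bounds $f(W)-\min_{\mathcal K_{8k}}f$. For every $k$, some spectrum and convex quadratic attain this bound up to a factor of $48$.
\end{theorem}

\begin{remark}
Consider $f(W)=\E\,\ell(\ip XW,y)$ with $\|X\|_F\le1$ and $0\le\ell''\le1$, under any data distribution. Then $\sum_t\mu_t\le1$. For $k$ proportional to $d$, every local minimum on the manifold has excess loss $O(\sigma_1^2/d)$ over $\mathcal K_{8k}$. With at most $k$ samples the Hessian has rank at most $k$, so there is no excess loss.
\end{remark}

\subsection{Networks Under Maximal Update Parametrization}

A network has several weight matrices, and the results above apply to each of them in turn. We use the following bounds, with $K$ independent of $d$.

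\begin{assumption}\label{ass:reg}
The loss is a $C^2$ function of at most $K$ matrices, each of shape $d\times d'$ up to transposition, with $d\le d'\le Kd$. Whenever all spectral norms are at most $3$, the gradient in each matrix satisfies $\|G\|_*\le K$, and the full Hessian satisfies $\|\nabla^2f\|_F\le K\sqrt d$ and $\|\nabla^2f\|_*\le Kd$.
\end{assumption}

We do not assume width-independent smoothness, which can fail when the backpropagated signal concentrates on a few neurons. Assumption~\ref{ass:reg} allows this, and it can be verified outright.

Divide all hidden vectors by $\sqrt d$, so that $\mu$P features have norm of order one. A \emph{$\mu$P network} takes an input $x$ from a fixed compact set and computes a per-sample loss in a fixed number of steps. Its variables have dimension $O(d)$, and each step is one of the following:
\begin{enumerate}
\item[(a)] multiplication of a vector by a trained matrix;
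\item[(b)] a coordinatewise activation $h\mapsto\phi(\sqrt d\,h)/\sqrt d$, with $\phi'$ and $\phi''$ bounded and continuous;
\item[(c)] a $C^2$ map whose value and first two derivatives are bounded in operator norm on bounded sets, uniformly in $d$ and in the label, which enters only the last step.
\end{enumerate}
Type (c) includes residual additions, fixed embeddings and heads of bounded norm, RMSNorm with a positive stabilizer, and cross-entropy. It also includes softmax attention with $1/d_{\rm head}$ logit scaling, a fixed number of heads and a fixed context length. The loss $f$ is the mean of the per-sample loss under any data distribution.

\begin{proposition}[$\mu$P networks]\label{prop:mup}
The following hold for every $\mu$P network, uniformly in the data distribution, when all spectral norms are at most $3$.
\begin{enumerate}
\item Assumption~\ref{ass:reg} is satisfied.
\item $\sum_i\min\{\rho,s_i(G)\}\to0$ as $\rho\to0$, uniformly in $d$ and in the weights.
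\item If all matrices are square, the minima of $f$ over the isospectral manifolds and over the balls $\|Y\|_2\le\sigma_1$ differ by $o(1)$ as $d\to\infty$ and the meshes tend to $0$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:mup}.

\section{Ambient Convergence of Pion}

\subsection{The Deterministic Update}

Our main theorem concerns the update~\eqref{eq:pion} with no added noise. Both theorems of this section are proved in Appendix~\ref{app:conv}.

\begin{theorem}[Ambient convergence]\label{thm:main}
Let $f$ be real analytic and satisfy Assumption~\ref{ass:reg}. Initialize the matrices independently with $N(0,1/d')$ entries and fixed aspect ratios, and run~\eqref{eq:pion} with a step $0<\eta<\eta_0(f)$. Fix $\epsilon>0$. With probability tending to one as $d\to\infty$, the iterates converge, and at the limit every matrix satisfies
\[
\min_{N\in\cN_\kappa(W)}\|G+N\|_2\le d^{-1/6+\epsilon},\qquad\kappa=d^{-1/3+\epsilon}.
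\]
If $f$ is the loss of a $\mu$P network, then in addition $\gap(W)=o(1)$ for every square matrix.
\end{theorem}

The hypotheses hold for a GELU Transformer of any fixed depth on any finite training set.

\begin{remark}
Suppose that $\ip GW=0$ for a square matrix. This holds if the loss is invariant to the scale of $W$, or is stationary in a nonzero scalar gain on $W$. Then $\|G\|_*=\gap(W)/\sigma_1$ by~\eqref{eq:gap}. In that case~\eqref{eq:gapbound} bounds the entire unconstrained gradient.
\end{remark}

\subsection{The Stochastic Update in Finite Time}

Now run~\eqref{eq:pion} with stochastic gradients, and after each step set $W\leftarrow RWR'$. Here $R$ and $R'$ are independent Brownian rotations of duration $\eta$, whose skew-symmetric generators have variance $2\tau/d$ per entry and unit time. Over unit time these generators have spectral norm $O(\sqrt\tau)$, which is the $\mu$P scale. The spectrum is still preserved exactly.

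Put $\sigma_-=0$ for square matrices and $\sigma_-=\sigma_d$ otherwise. Call a spectrum \emph{$\kappa$-dense} if:
\begin{itemize}
\item $\sigma_-+1/K\le\sigma_1\le3$, and $\sigma_d\ge1/K$ in the rectangular case;
\item each closed interval of length $\kappa$ in $[\sigma_-,\sigma_1]$ contains at least $\kappa^{3/2}d/K$ singular values.
\end{itemize}
For large enough $K$ and each fixed $\kappa$, Gaussian spectra are $\kappa$-dense with probability tending to one.

\begin{theorem}[Width-independent time]\label{thm:time}
Let Assumption~\ref{ass:reg} hold, and let $\kappa\le1/(20K)$, $d\ge\kappa^{-3}$ and $\tau=\kappa^8$. Start from $\kappa$-dense spectra and independent Haar singular bases. Suppose that the stochastic gradients have mean squared Frobenius error at most $\tau^2$, that $\eta\le\tau^2/d^2$, and that $\eta T\ge\tau^{-2}$. Then every matrix satisfies
\[
\frac1T\sum_{n=0}^{T-1}\E\min_{N\in\cN_{3\kappa}(W_n)}\|G_n+N\|_F^2\le C\sqrt\kappa ,
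\]
where $G_n$ is the exact gradient at step $n$ and $C$ depends only on $K$.
\end{theorem}

The required training time $\eta T$ is independent of $d$. For $\mu$P networks so is the batch size. The number of steps is $d^2\,\mathrm{poly}(1/\kappa)$.

\section{Related Work and Concluding Remarks}

\textbf{Related work.} The closest result is the manifold stationarity theorem of~\cite{pion}. We know of no earlier ambient bound for spectrum-preserving training. Muon with weight decay and its relatives are known to seek KKT points on spectral-norm balls~\cite{chen,pethick}, and other manifold constraints for pretraining are studied in~\cite{an}. Our results show that for square matrices Pion asymptotically meets the same optimality conditions.

Linear functions on isospectral manifolds are classical~\cite{brockett,helmke}, and their Morse indices count inversions of signed permutations~\cite{dkv}. Lemma~\ref{lem:pair} is that computation with the Hessian of $f$ added. Passing from second-order stationarity of a parametrization to first-order stationarity of a convex problem is the idea behind the Burer--Monteiro guarantees~\cite{bvb}, their approximate version~\cite{mei} and the framework of~\cite{levin}. Hidden convexity of the rotation group under few linear measurements is studied in~\cite{rsw}. Theorem~\ref{thm:any} allows every spectrum and any number of measurements.

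The first step in the proof of Theorem~\ref{thm:time} adapts the Fisher information analysis of Langevin Monte Carlo in~\cite{bala}, which uses the interpolation of~\cite{vempala}. The test fields that turn it into an ambient bound are new to our knowledge. General saddle-escape results on manifolds~\cite{criscitiello} depend on Lipschitz constants of the gradient and Hessian, and these can grow with the width here.

\textbf{Concluding remarks.} For a wide network on a fixed task, freezing a Gaussian spectrum costs asymptotically no more than bounding its extreme singular values. The property of Gaussian initialization that we use is a mesh well below $d^{-1/2}$, and Proposition~\ref{prop:lower} shows that a mesh of $d^{-1/2}$ is not enough under the same Hessian bound.

\appendix

\section{Geometry of Second-Order Stationary Points}\label{app:geo}

\subsection{Exchanging Two Singular Values}

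\begin{lemma}\label{lem:pair}
Let $W$ be second-order stationary. In suitable orthonormal bases $W=\operatorname{diag}(\sigma)$ and $G=-\operatorname{diag}(\lambda)$, and the numbers
\[
c^+_{ij}=\frac{(\lambda_j-\lambda_i)_+}{\sigma_i-\sigma_j},\qquad
c^-_{ij}=\frac{(-\lambda_j-\lambda_i)_+}{\sigma_i+\sigma_j}\qquad(i<j,\ \ 0/0:=0)
\]
are finite. The $t$-th largest of them is at most $\mu_t$. In particular their Euclidean norm $\|c\|$ is at most $\|\nabla^2f(W)\|_F$.
\end{lemma}

\begin{proof}
Change bases so that $W=\Sigma$ is diagonal. First-order stationarity says that $G\Sigma^\top$ and $\Sigma^\top G$ are symmetric. Hence $G_{ij}=0$ unless $\sigma_i=\sigma_j$, and the block of $G$ belonging to each positive singular value is symmetric. Diagonalize these blocks, and take a singular value decomposition of the block belonging to $0$. We can arrange that $\lambda$ is nonincreasing within each block and nonnegative where $\sigma_i=0$. Then every zero denominator has a zero numerator.

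Let $E^\pm_{ij}=(e_ie_j^\top\pm e_je_i^\top)/\sqrt2$. These matrices are orthonormal. Take skew $A,B$ supported on the first $d$ coordinates and put $\alpha^\pm_{ij}=(A_{ij}\pm B_{ij})/\sqrt2$. The velocity of $e^{tA}\Sigma e^{-tB}$ at $0$ is
\[
X=A\Sigma-\Sigma B=\sum_{i<j}\Big[(\sigma_j-\sigma_i)\alpha^+_{ij}E^+_{ij}+(\sigma_i+\sigma_j)\alpha^-_{ij}E^-_{ij}\Big].
\]
The $i$-th diagonal entry of its acceleration $A^2\Sigma-2A\Sigma B+\Sigma B^2$ is $\sum_j[2\sigma_jA_{ij}B_{ij}-\sigma_i(A_{ij}^2+B_{ij}^2)]$. So the second derivative of the loss equals
\begin{equation}\label{eq:second}
\nabla^2f[X,X]+\sum_{i<j}\Big[(\lambda_i-\lambda_j)(\sigma_i-\sigma_j)(\alpha^+_{ij})^2+(\lambda_i+\lambda_j)(\sigma_i+\sigma_j)(\alpha^-_{ij})^2\Big].
\end{equation}
This is nonnegative. Thus $\nabla^2f\succeq\operatorname{diag}(c)$ on the span of those $E^\pm_{ij}$ with $c^\pm_{ij}>0$, and the Courant--Fischer theorem finishes the proof.
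\end{proof}

\subsection{Proof of Theorem~\ref{thm:edge}}

Suppose that $a_0,\dots,a_k$ satisfy $a_s-a_t\le(t-s)D\,c_{st}$ for all $s<t$. Telescoping the running means and applying Cauchy--Schwarz gives
\begin{equation}\label{eq:chain}
a_0-\frac1{k+1}\sum_{s=0}^ka_s=\sum_{t=1}^k\sum_{s<t}\frac{a_s-a_t}{t(t+1)}\le D\Big(\sum_{s<t}c_{st}^2\Big)^{1/2}\Big(\frac{1+\ln k}{3}\Big)^{1/2},
\end{equation}
because $\sum_{s<t}(t-s)^2/(t(t+1))^2\le1/(3t)$. We apply this to three sequences. Each consists of numbers $\pm\lambda_i$ with distinct indices, so its mean is at most $\|G\|_*/k$.

For $j>k$, take $a_s=\lambda_{j-s}$ and $D=\Delta$. Lemma~\ref{lem:pair} and~\eqref{eq:chain} give $\lambda_j\le\rho$. For $j\le d-k$, take $a_s=-\lambda_{j+s}$, which gives $\lambda_j\ge-\rho$.

If $W$ is square, the last bound holds for every $j$. List the pairs $(\sigma_i,-\lambda_i)$ for $i=j,j+2,\dots$ up to $d$. Continue with $(-\sigma_i,\lambda_i)$ for all indices $i$ of the other parity, in decreasing order of $i$. This list $(x_s,a_s)$ has at least $k+1$ entries. The $x_s$ decrease in steps of at most $3\Delta$, since $\sigma_{d-1}+\sigma_d\le3\Delta$. For $s<t$ we have $a_s-a_t\le(x_s-x_t)c$, where $c$ is the corresponding $c^+$ within either part of the list and $c^-$ across the parts. Apply~\eqref{eq:chain} with $D=3\Delta$.

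Let $P$ be diagonal with entries $(\lambda_i)_+$ for $i\le k$. In the rectangular case let $Q$ be diagonal with entries $(-\lambda_i)_+$ for $i>d-k$. Then $N=P-Q\in\cN_\kappa(W)$ and $\|G+N\|_2\le\rho$.

Finally, let $W$ be square and write $\gap(W)=\sum_i(\sigma_1|\lambda_i|-\sigma_i\lambda_i)$. A term with $i\le k$ and $\lambda_i>0$ is at most $\kappa|\lambda_i|$. Every other term is at most $2\sigma_1|\lambda_i|$ and has $|\lambda_i|\le\rho$. This proves~\eqref{eq:gapbound}.\qed

\subsection{Proof of the Inequality in Theorem~\ref{thm:any}}

For $u>0$ let $\theta_i(u)=\operatorname{sign}(\lambda_i)\mathbf 1\{|\lambda_i|>u\}$, and let $S_\pm=\{i:\theta_i=\pm1\}$. For $Y\in\mathcal K_{8k}$, von Neumann's trace inequality and summation by parts give
\[
\ip G{W-Y}\le\sum_ps_p(G)\sigma_{p+8k}-\sum_i\lambda_i\sigma_i=\int_0^\infty\varphi(u)\,du,
\]
where
\[
\varphi=\sum_{p\le|S_+|+|S_-|}\sigma_{p+8k}-\sum_{i\in S_+}\sigma_i+\sum_{i\in S_-}\sigma_i .
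\]
Call $(i,j,\pm)$ with $i<j$ an \emph{inversion} at level $u$ if $\pm\theta_j>\theta_i$. The map $\lambda_i\mapsto\theta_i$ is odd and monotone, and $\int_0^\infty\theta_i\,du=\lambda_i$. So the levels at which a triple is an inversion have measure at most $(\pm\lambda_j-\lambda_i)_+\le2\sigma_1c^\pm_{ij}$.

Mark the $k$ triples with the largest $c$, and let $\nu(u)$ count the unmarked inversions. By Lemma~\ref{lem:pair}, $\int\nu\le2\sigma_1\sum_{t>k}\mu_t$. It therefore suffices to show $\varphi\le3\sigma_1\nu/k$. We use one observation repeatedly: if there are at least $2kr$ inversions for an integer $r\ge0$, then $r\le\nu/k$.

\emph{Case 1: more than $4k$ indices lie outside $S_+$.} Each element of $S_-$ forms a minus inversion with each other index outside $S_+$. This gives at least $2k|S_-|$ inversions, so $|S_-|\le\nu/k$.

Call an element of $S_+$ late if at least $2k$ indices outside $S_+$ precede it. Each such predecessor gives a plus inversion, so at most $\nu/k$ elements are late. If the $p$-th element $i$ of $S_+$ is not late, then $i<p+2k$ and hence $\sigma_i\ge\sigma_{p+8k}$. Therefore $\varphi\le\sigma_1(\nu/k+2|S_-|)\le3\sigma_1\nu/k$.

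\emph{Case 2: at most $4k$ indices lie outside $S_+$.} Since $d\ge10k$, each $i\in S_-$ with $i\le4k$ is followed by at least $2k$ elements of $S_+$. So there are at most $\nu/k$ such $i$. The other elements of $S_-$ contribute at most $\sigma_{4k+1}+\dots+\sigma_{8k}$ to $\varphi$. Moreover $\sum_{i\in S_+}\sigma_i\ge\sum_{i>4k}\sigma_i$, and the first sum in $\varphi$ is at most $\sum_{i>8k}\sigma_i$. Hence $\varphi\le\sigma_1\nu/k$.

For convex $f$, use $f(W)-f(Y)\le\ip G{W-Y}$.\qed

\subsection{Sharpness}

We use the rigidity of Gaussian singular values; see~\cite{bloemendal}, and~\cite{alt} for the hard edge of square matrices. Let the entries be independent $N(0,1/d')$ with $d'/d$ fixed, and let $\gamma_i$ be the quantiles of the limiting singular value law. For each $\epsilon>0$, with probability tending to one,
\begin{equation}\label{eq:rigid}
\max_i|\sigma_i-\gamma_i|\le d^{-2/3+\epsilon}.
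\end{equation}
The limiting law is supported on $[1-\sqrt{d/d'},1+\sqrt{d/d'}]$. Its density vanishes like a square root at each nonzero endpoint and is positive elsewhere on the support.

All our examples are square and have the same form. Given $\sigma$ and $\lambda$, ordered as in Lemma~\ref{lem:pair}, let
\[
f(Y)=-\sum_i\lambda_iY_{ii}+\frac12\sum_{i<j}\sum_\pm c^\pm_{ij}\ip{E^\pm_{ij}}Y^2 .
\]
At $W=\operatorname{diag}(\sigma)$ we have $G=-\operatorname{diag}(\lambda)$, and~\eqref{eq:second} is nonnegative. So $W$ is second-order stationary and $\|\nabla^2f\|_F=\|c\|$. Every $N\in\cN_\kappa(W)$ has $N_{11}\ge0$, so $\|G+N\|_2\ge-\lambda_1$.

\emph{Proposition~\ref{prop:lower}(1).} Take $\sigma_j=(1-(j-1)\Delta)_+$ and $\lambda=-e_1$. Then $\|c\|^2\le\pi^2/(6\Delta^2)+2d\le4/\Delta^2$.

\emph{Proposition~\ref{prop:lower}(2).} Put $w=d^{-2/3}$ and $\lambda_i=-r\,(1-(\sigma_1-\sigma_i)/w)_+$. By~\eqref{eq:rigid}, for $t\ge w$ at most $O(d^{1+2\epsilon}t^{3/2})$ singular values lie within $t$ of $\sigma_1$. So $c^\pm_{ij}$ vanishes except for $O(d^{2\epsilon})$ values of $i$. For these, $c^-_{ij}\le2r$ and $c^+_{ij}\le2r/\max\{w,\sigma_1-\sigma_j\}$. Summing over dyadic ranges of $\sigma_1-\sigma_j$ gives $\|c\|^2=O(r^2d^{4/3+4\epsilon})$. Take $r=d^{-1/6-3\epsilon}$ and rename $\epsilon$.

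\emph{Theorem~\ref{thm:any}.} Let $\sigma$ consist of $9k$ ones followed by zeros, and let $\lambda=e_{9k+1}$. The Hessian has $9k$ nonzero eigenvalues, all equal to one, so the bound is $48$. The matrix $Y=e_{9k+1}e_{9k+1}^\top$ lies in $\mathcal K_{8k}$, and $f(W)-f(Y)=1$.\qed

\section{Convergence Analysis}\label{app:conv}

Write each matrix as $W=U\Sigma V^\top$ with $U\in\mathrm O(d)$ and $V\in\mathrm O(d')$. Collect all these factors in a point $g$ of a product of orthogonal groups, and let $F(g)$ be the loss. Use the bi-invariant metric $|A|^2=\frac12\|A\|_F^2$. The gradient of $F$ has generators $GW^\top-WG^\top$ for $U$ and $G^\top W-W^\top G$ for $V$. So~\eqref{eq:pion} is Riemannian gradient descent on $F$.

\subsection{Deterministic Update: Proof of Theorem~\ref{thm:main}}

Condition on spectra that satisfy~\eqref{eq:rigid}. The initial point $g$ may be taken Haar distributed. By compactness there is an $\eta_0(f)$, valid for all spectra with $\sigma_1\le3$, below which the update is a local diffeomorphism and lowers $F$ by at least $\frac\eta2|\nabla F|^2$.

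We use two standard facts. First, iterates with this decrease and with step length at most $\eta|\nabla F|$ converge to a critical point when $F$ is analytic on a compact manifold. This is the \L{}ojasiewicz argument of~\cite{absil}, applied in a chart at an accumulation point. Second, for a $C^1$ local diffeomorphism, the initial points whose iterates converge to a fixed point with an eigenvalue of modulus above one form a null set~\cite{lee}.

At a critical point the differential of the update is $I-\eta\nabla^2F$. Hence the limit is almost surely second-order stationary. By~\eqref{eq:rigid}, $\Delta\le d^{-2/3+\epsilon/2}$ with probability tending to one. Apply Theorem~\ref{thm:edge} with $k=\lceil d^{1/3}\rceil$. The claim about the gap follows from~\eqref{eq:gapbound} and Proposition~\ref{prop:mup}(2).\qed

\subsection{Stochastic Update: Proof of Theorem~\ref{thm:time}}

Throughout, $C$ depends only on $K$, and $\beta=d/\tau$.

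\textbf{Step 1: dissipation of free energy.} Let $\Omega_n$ be the stochastic estimate of $\nabla F$ at step $n$. Interpolate by
\[
g_{n\eta+s}=R_s\,e^{-s\Omega_n}g_{n\eta},\qquad0\le s\le\eta,
\]
where $R_s$ is the Brownian rotation of that step, generated by $\beta^{-1}$ times the Laplacian. The process has drift $-b_t$, where $b_t=R_s\Omega_nR_s^{-1}$.

We have $\E\|g_{n\eta+s}-g_{n\eta}\|_F^2+\E\|R_s-I\|_F^2\le C(\eta^2+\eta d^2/\beta)\le C\eta d$, and $\nabla f$ is $K\sqrt d$-Lipschitz. Write $\hat G=U^\top GV$. For $t\in[n\eta,(n+1)\eta]$ it follows that
\begin{equation}\label{eq:disc}
\E|\nabla F(g_t)-b_t|^2+\E\|\hat G(g_t)-\hat G(g_{n\eta})\|_F^2\le C(\eta d^2+\tau^2)\le C\tau^2 .
\end{equation}

Let $\pi_t$ be the density of $g_t$ with respect to Haar probability measure. It is smooth and positive, being a mixture of heat kernels. Define
\[
\mathcal E(t)=\E F(g_t)+\beta^{-1}\int\pi_t\log\pi_t,\qquad z_t=\nabla F+\beta^{-1}\nabla\log\pi_t .
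\]
Between grid times, the Fokker--Planck equation gives
\[
\mathcal E'(t)=-\E|z_t|^2+\E\ip{z_t}{\nabla F-b_t}\le-\tfrac12\E|z_t|^2+C\tau^2 .
\]
There are no jumps at grid times. Indeed, by Girsanov's theorem the relative entropy of $\pi_{n\eta+s}$ with respect to the driftless evolution of $\pi_{n\eta}$ is $O(\beta s)$, and the latter density converges uniformly as $s\to0$.

Now $\mathcal E(0)\le\max F$ and $\mathcal E\ge\min F$. Also $\max F-\min F\le C$, by the nuclear bound on the gradient. Let $\Eb$ denote expectation averaged over $t\in[0,\eta T]$. We obtain
\begin{equation}\label{eq:fisher}
\Eb|z|^2\le C/(\eta T)+C\tau^2\le C\tau^2 .
\end{equation}
For any Lipschitz vector field $v$, integration by parts gives
\begin{equation}\label{eq:stein}
\Eb\ip v{\nabla F}-\beta^{-1}\,\Eb\dv v=\Eb\ip vz .
\end{equation}
The Laplacian of $F$ is at most $C\|\nabla^2f\|_*$ plus a term $-(d+d'-2)\ip GW$ for each matrix, so it is at most $Cd$. Taking $v=\nabla F$ in~\eqref{eq:stein} therefore yields
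\begin{equation}\label{eq:tangent}
\Eb|\nabla F|^2\le C\tau .
\end{equation}

\textbf{Step 2: a test field for one spectral window.} Fix one matrix and put
\[
H=\begin{pmatrix}0&\Sigma\\\Sigma^\top&0\end{pmatrix},\qquad
\cG=\begin{pmatrix}0&\hat G\\\hat G^\top&0\end{pmatrix}.
\]
The matrix $H$ is constant. It has eigenvalues $\pm\sigma_i$ with eigenvectors $(e_i,\pm e_i)/\sqrt2$, and $d'-d$ further zero eigenvalues.

A \emph{window} is a pair of closed intervals $(I,I')$ with the following properties. The interval $I$ has length at most $6\kappa$. The interval $I'\subset[\sigma_-,\sigma_1]$ has length $\kappa$, lies at distance $\kappa$ from $I$, and satisfies $I\cap(-I')=\emptyset$. Put $\theta=1$ if $I'$ lies above $I$, and $\theta=-1$ otherwise.

Let $J=\{j:\sigma_j\in I'\}$, so that $|J|\ge\kappa^{3/2}d/K$. Let $\mathcal V$ be the spectral subspace of $H$ for $I$, and let $\cG_I$ be the compression of $\cG$ to $\mathcal V$. We will bound the positive semidefinite part
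\[
M=(-\theta\,\cG_I)_+ .
\]
It is a $1$-Lipschitz function of $\cG$ in Frobenius norm, and $\tr M\le C$.

Every $p=(a,b)\in\mathcal V$ has $a_j=b_j=0$ for $j\in J$. Let $\partial_{p,j}$ be the invariant vector field along $(Ue^{tA},Ve^{tB})$, where $A=ae_j^\top-e_ja^\top$ and $B=be_j^\top-e_jb^\top$. Put $q=(q_1,q_2)=(\sigma_j-H)p\in\mathcal V$. The curve $e^{tA}\Sigma e^{-tB}$ has velocity and acceleration
\[
X=q_1e_j^\top+e_jq_2^\top,\qquad AX-XB=aq_2^\top+q_1b^\top-\ip pq\,e_je_j^\top .
\]
With $\nabla^2f$ expressed in the bases $U,V$, this gives
\begin{equation}\label{eq:dd}
\partial_{p,j}^2F=p^\top\cG_I(\sigma_j-H)p-\ip pq\,\hat G_{jj}+\nabla^2f[X,X].
\end{equation}
The map $q\otimes e_j\mapsto X$ is an isometry of $\mathcal V\otimes\R^J$ onto a space of matrices $\mathcal T$. Let $\chi$ be the Frobenius norm of the compression of $\nabla^2f$ to $\mathcal T$.

Let $\alpha,\alpha'$ range over a fixed orthonormal basis of $\mathcal V$. The fields $\partial_{\alpha,j}$ with $j\in J$ are orthonormal and divergence free. Define
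\[
v=\sum_{\alpha,\alpha'}\sum_{j\in J}M_{\alpha\alpha'}\,(\partial_{\alpha',j}F)\,\partial_{\alpha,j}.
\]
This field is Lipschitz, $|v|\le C|\nabla F|$, and $\ip v{\nabla F}\ge0$ because $M\succeq0$. So \eqref{eq:fisher}--\eqref{eq:tangent} give
\begin{equation}\label{eq:divlow}
\Eb\dv v\ge-C\beta\,\tau^{3/2}=-Cd\sqrt\tau .
\end{equation}

\textbf{Step 3: an upper bound on the divergence.} Almost everywhere,
\[
\dv v=\sum M_{\alpha\alpha'}\,\partial_{\alpha,j}\partial_{\alpha',j}F+\sum(\partial_{\alpha,j}M_{\alpha\alpha'})\,\partial_{\alpha',j}F .
\]
For the first sum, write $M=\sum pp^\top$ at the given point and add up~\eqref{eq:dd} over $p$ and $j$. Its three terms contribute as follows.
\begin{itemize}
\item We have $M\cG_I=-\theta M^2$, and $\theta(\sigma_j-H)\succeq\kappa$ on $\mathcal V$. So the first term contributes at most $-\kappa|J|\,\|M\|_F^2$.
\item The second contributes at most $C\kappa\,\tr M\sum_j|\hat G_{jj}|\le C\kappa$.
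\item The third is the inner product of the compressed Hessian with $\bigoplus_j(\sigma_j-H)M(\sigma_j-H)$. It is at most $C\kappa^2\sqrt{|J|}\,\|M\|_F\,\chi\le\frac12\kappa|J|\,\|M\|_F^2+C\kappa^3\chi^2$.
\end{itemize}
For the second sum, note that $\partial_{p,j}\hat G=-A\hat G+\hat GB+\nabla^2f[X]$. Hence
\[
\sum_{\alpha,j}\|\partial_{\alpha,j}M\|_F^2\le C\big(d\|G\|_F^2+\|\nabla^2f\|_F^2\big)\le Cd .
\]
Since $\dim\mathcal V\le Cd$, Cauchy--Schwarz bounds the second sum by $Cd|\nabla F|$.

Combine these estimates with~\eqref{eq:tangent} and~\eqref{eq:divlow}, and use $d\ge\kappa^{-3}$ and $\sqrt\tau=\kappa^4$:
\begin{equation}\label{eq:window}
\Eb\|M\|_F^2\le C\,\frac{\kappa^3\,\Eb\chi^2+\kappa+d\sqrt\tau}{\kappa|J|}\le C\Big(\frac{\sqrt\kappa}{d}\,\Eb\chi^2+\kappa^{3/2}\Big).
\end{equation}

\textbf{Step 4: covering the spectrum.} We use $O(1/\kappa)$ windows of three kinds.
\begin{itemize}
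\item \emph{Bulk.} Take intervals $I$ of length $2\kappa$ in $[\sigma_-+2\kappa,\sigma_1-2\kappa]$, with bounded overlap, such that any two points of this range within $\kappa$ of each other share an interval. Use both signs $\theta$. This controls all of $\cG_I$.
\item \emph{Top.} Take $I=[\sigma_1-3\kappa,\sigma_1]$ and $\theta=-1$. This controls $(\cG_I)_+$. Put $P=(-\cG_I)_+$.
\item \emph{Bottom.} For rectangular $W$, take $I=[\sigma_d,\sigma_d+3\kappa]$ and $\theta=1$. This controls $(-\cG_I)_+$. Put $Q=(\cG_I)_+$. For square $W$, take $I=[-3\kappa,3\kappa]$, $\theta=1$ and $Q=0$. Here all of $\cG_I$ is controlled, because conjugation by $\operatorname{diag}(\mathrm{Id},-\mathrm{Id})$ negates both $H$ and $\cG$.
\end{itemize}
Each space $\mathcal T$ involves only indices whose singular values lie within $2\kappa$ of $I$. So the windows split into a bounded number of families with mutually orthogonal $\mathcal T$. Therefore $\sum\chi^2\le Cd$, and~\eqref{eq:window} gives $\sum\Eb\|M\|_F^2\le C\sqrt\kappa$, with sums taken over the windows.

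For $I\subset(0,\infty)$, the matrix of $\cG_I$ in the basis $(e_i,e_i)/\sqrt2$ is the symmetric part of the corresponding block of $\hat G$. Thus $P-Q$ defines an element $N\in\cN_{3\kappa}(W)$. Adding $N$ to $G$ cancels exactly the uncontrolled parts of the edge blocks of $\cG$ and of their mirror images at negative eigenvalues.

Now expand in the eigenbasis of $H$. The entries of $\cG$ joining eigenvalues more than $\kappa$ apart have total square at most $\|H\cG-\cG H\|_F^2/\kappa^2\le2|\nabla F|^2/\kappa^2$. Every other entry lies in one of the blocks $\cG_I$, in a mirror image of one, or in the block of the $d'-d$ extra zero eigenvalues, where $\cG$ vanishes. Hence
\[
\Eb\|G+N\|_F^2\le C\tau/\kappa^2+C\sum\Eb\|M\|_F^2\le C\sqrt\kappa .
\]
In the bases $U,V$ the cone is fixed, so the distance to it is a $1$-Lipschitz function of $\hat G$. By~\eqref{eq:disc}, the bound passes from the interpolation to the iterates.\qed

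\section{Maximal Update Parametrization: Proof of Proposition~\ref{prop:mup}}\label{app:mup}

\emph{Part 1.} Fix a sample. By induction along the network, all variables are bounded independently of $d$. So are their Jacobians with respect to earlier variables and to the weights, where weights carry the Frobenius norm. In particular, the derivative $\delta$ of the loss with respect to the output of any step is bounded. The gradient in a matrix is a sum of boundedly many terms $\delta h^\top$, so its nuclear norm is $O(1)$.

By the chain rule, the Hessian is the sum over steps $\Phi$ of $D^\top\nabla^2\ip\delta\Phi\,D$, where $D$ is the Jacobian of the arguments of $\Phi$ with respect to the weights. For type (a), the middle factor is the form $(\dot W,\dot h)\mapsto2\delta^\top\dot W\dot h$, which has norm $O(1)$ and rank $O(d)$. The same bounds hold for type (c). For type (b), it is diagonal with entries $\sqrt d\,\delta_i\,\phi''(\sqrt d\,h_i)$. In all three cases the Frobenius norm is $O(\sqrt d)$ and the nuclear norm is $O(d)$. Averaging over the data preserves these bounds.

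\emph{Part 2.} Fix a finite $\omega$-net of the input set. In each term $\delta h(x)^\top$, replace $h(x)$ by its value at a nearest net point. This changes $G$ by $O(\omega)$ in nuclear norm and leaves a matrix of rank at most some $r=r(\omega)$. Hence $\sum_i\min\{\rho,s_i(G)\}\le r\rho+O(\omega)$. Let $\rho\to0$ and then $\omega\to0$.

\emph{Part 3.} The manifolds lie inside the balls. Conversely, take a minimizer over the balls and let $Y$ be one of its matrices. Let $S$ be the span of the vectors fed to $Y$ on the net points, so that $\dim S\le r\le d/2$ for large $d$.

Move the $i$-th singular value of $Y|_S$ to the nearest point $t_i$ of $[\sigma_{d+1-i},\sigma_i]$. It moves by at most $r\Delta$. Choose a unit vector $w_i\in\operatorname{span}(e_i,e_{d+1-i})$ with $|\Sigma w_i|=t_i$. The $w_i$ are orthonormal and the $\Sigma w_i$ are orthogonal. So there are orthogonal $U,V$ such that $W=U\Sigma V^\top$ satisfies $\|(W-Y)|_S\|_2\le r\Delta$.

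It follows that $|(W-Y)h(x)|=O(r\Delta+\omega)$ for every input $x$. Replace all matrices in this way. By induction along the network, the loss changes by $O(r\Delta+\omega)$. Let $\Delta\to0$ and then $\omega\to0$.\qed

\section{Limitations}

The convergence theorems cover the basic update, with embeddings and heads held fixed. They do not cover the momentum, RMS scaling or truncated exponential of the practical optimizer. Theorems~\ref{thm:edge} and~\ref{thm:any} hold for every $C^2$ loss, but the uniform bounds of Proposition~\ref{prop:mup} do not cover the unbounded gate of SwiGLU.

For nonconvex losses we prove ambient stationarity, not global optimality. The Frank--Wolfe gap vanishes when the width grows and the input set is fixed. It can stay positive when the gradient is spread over order $d$ directions, as for $f(W)=\|W\|_F^2/d$. The sharpness examples are quadratics and not networks, and they satisfy the gradient bound only at the stationary point. The constant $K$ may grow exponentially with depth, and we have not optimized the exponents in Theorem~\ref{thm:time}.

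\end{document}
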